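\documentclass[twoside,11pt]{article}
\usepackage[preprint]{jmlr2e}
\usepackage{amsmath}
\usepackage{mathtools}

\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\KL}{D_{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bfxi}{\boldsymbol{\xi}}

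\begin{document}

\title{Dimension-Free Global Convergence of\\ Gaussian R\'enyi Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
This paper proves that Gaussian variational inference with a R\'enyi divergence of order $\alpha\in(0,1)$ converges globally for every log-concave target, at a rate that depends on $\alpha$ alone. We show that the objective has a single stationary point and satisfies a gradient domination inequality that involves neither the dimension nor any smoothness or condition number. As a consequence, the standard moment-matching iteration reduces an initial optimality gap $\Delta_0$ to $\epsilon$ in $O((1-\alpha)^{-2}(\Delta_0+\log(1/\epsilon)))$ steps. The linear dependence on $\Delta_0$ is necessary, and an exponential density on a paraboloid shows that the term $(1-\alpha)^{-2}\log(1/\epsilon)$ is optimal up to an absolute constant for $\alpha\ge1/2$. The main tool is a variance inequality for quadratic functions of strongly log-concave vectors. The guarantees extend to damped natural gradient steps, to Monte Carlo updates, and to the Gaussian mean-field recursion of consensus-based sampling in every dimension and at every temperature.
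\end{abstract}

\begin{keywords}
Variational Inference, R\'enyi Divergence, Moment Matching, Log-Concave Densities, Consensus-Based Sampling
\end{keywords}

\section{Introduction}

This work establishes global convergence rates for variational inference with a R\'enyi divergence \citep{minka2005,hernandez2016,li2016}. We are given a density $p(\bfx)$ on $\bbR^n$, typically a Bayesian posterior known up to normalization, and an order $\alpha\in(0,1)$. We seek the Gaussian density $q(\bfx)$ that minimizes
\begin{equation*}
D_\alpha(q\|p)=\frac{1}{\alpha-1}\log\int q(\bfx)^{\alpha}p(\bfx)^{1-\alpha}\dd\bfx .
\end{equation*}
The order interpolates between the mode-seeking Kullback--Leibler (KL) divergence $\KL(q\|p)$, as $\alpha\to1$, and the mass-covering divergence $\KL(p\|q)$, as $\alpha\to0$. The choice $\alpha=1/2$ gives the best Gaussian in Hellinger distance. The standard algorithm repeatedly replaces $q$ by the Gaussian with the mean and covariance of the density proportional to $q^\alpha p^{1-\alpha}$.

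Both limiting problems are convex. The divergence $\KL(p\|q)$ is convex in the natural parameters of $q$. For log-concave $p$, the divergence $\KL(q\|p)$ is convex in the mean and the Cholesky factor. Neither argument applies at intermediate orders, where the objective is a difference of convex functions of the natural parameters. To our knowledge, it has remained open whether the algorithm finds the best Gaussian for a general log-concave target, and how long it takes.

We show that it does, from every initialization, and that the rate is uniform over all log-concave targets in all dimensions. This class includes nonsmooth targets and targets with bounded support, for which $\KL(q\|p)$ is infinite for every Gaussian $q$. We first review the earlier guarantees.

\subsection{Related Work}

\paragraph{R\'enyi Variational Inference}
The moment-matching iteration appears in \citet{minka2005}. \citet{daudel2023mono} prove that it and its damped versions decrease the divergence. \citet{guilmeau2022} interpret these updates as Bregman proximal gradient steps and obtain convergence to stationary points, with geometric rates under additional hypotheses. \citet{bertholom2024} establish an asymptotic geometric rate near a nondegenerate local minimizer. These are the closest results to ours. They cover general exponential families, but they do not exclude suboptimal stationary points for log-concave targets or bound the rate uniformly over targets. For multimodal targets the picture is different, and the optimal Gaussian can jump \citep{jump2026}. The cost of estimating the updates by importance sampling is studied by \citet{geffner2021} and \citet{daudel2023iwae}.

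\paragraph{Gaussian Variational Inference with the KL Divergence}
Convexity for log-concave targets is shown by \citet{challis2013}. Rates for smooth, strongly log-concave targets are available in the Bures--Wasserstein geometry \citep{lambert2022} and in the Fisher--Rao geometry \citep{chen2023}. A recent affine invariant analysis \citep{affine2026} gives global bounds that are polynomial in the condition number. It also gives sharp local bounds, which deteriorate when the dimension and the condition number grow together. Our results show that this deterioration is absent at every fixed order $\alpha<1$.

\paragraph{Consensus-Based Sampling}
\citet{carrillo2022} propose a derivative-free sampler whose mean-field dynamics preserve Gaussians. They analyze Gaussian targets in detail. For non-Gaussian targets, they prove existence of a steady state and convergence to it in one dimension, for smooth strongly convex potentials and a sufficiently large inverse temperature. We remove these restrictions for the discrete-time Gaussian recursion.

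\paragraph{Convex Geometry}
For an even target and a centered Gaussian, the (B)-theorem of \citet{cfm2004} makes the objective geodesically convex in the covariance. \citet{bobkov2011} uses that theorem to study the position of maximal Gaussian measure of a symmetric convex body. The (B)-property fails without symmetry \citep{nayar2013}, and it does not provide a rate. We combine the duality argument behind it with the improved Lichnerowicz inequality of \citet{klartag2023}. This gives a quantitative curvature bound wherever the gradient is small, with no symmetry assumption.

\subsection{Paper Contributions and Organization}

Our main contribution is a gradient domination inequality for the R\'enyi objective whose constant depends only on $\alpha$ (Theorem~\ref{thm:pl}). It implies that moment matching reduces the optimality gap of $D_\alpha/\alpha$ from $\Delta_0$ to $\epsilon$ in
\begin{equation}\label{eq:headline}
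O\left(\frac{\Delta_0+\log(1/\epsilon)}{(1-\alpha)^2}\right)
\end{equation}
iterations, with an absolute implied constant (Theorem~\ref{thm:rate}). We also show that the worst asymptotic contraction factor over log-concave targets lies between $1-(1-\alpha)^2$ and $1-(1-\alpha)^2/8$ (Theorem~\ref{thm:lower}). The bound \eqref{eq:headline} counts iterations. The cost of one iteration depends on the dimension and is treated separately.

Section~\ref{sec:background} introduces the objective and the algorithm. Section~\ref{sec:variance} proves the variance inequality, and Section~\ref{sec:unique} uses it to show that the stationary point is unique. Section~\ref{sec:global} proves the global rate, and Section~\ref{sec:sharp} gives the lower bounds. Section~\ref{sec:extension} covers damped updates, consensus-based sampling, and Monte Carlo estimates.

\paragraph{Notation}
Vectors are written in boldface. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The set of Gaussian densities $\calN(\bfmu,\Sigma)$ on $\bbR^n$ with $\Sigma\succ0$ is $\calG$. Subscripts on $\bbE$, $\Var$ and $\Cov$ indicate the underlying density. We write $\lambda=1-\alpha$ throughout. The letter $K$ denotes an absolute constant that may change between occurrences.

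\section{Background}\label{sec:background}

We place a single assumption on the target, and it is in force throughout the paper.

\begin{assumption}[Log-Concave Target]
The probability density $p$ equals $e^{-V}$ for a convex function $V:\bbR^n\to\bbR\cup\{+\infty\}$.
\end{assumption}

Such a density is bounded and has moments of all orders.

\subsection{R\'enyi Variational Inference}

For $q\in\calG$, define the overlap, the \emph{tempered density} and the objective by
\begin{equation*}
Z(q)=\int q^\alpha p^\lambda\dd\bfx,\qquad \rho_q=\frac{q^\alpha p^\lambda}{Z(q)},\qquad J(q)=-\frac{\log Z(q)}{\alpha\lambda}=\frac{D_\alpha(q\|p)}{\alpha}.
\end{equation*}
The division by $\alpha$ keeps the objective from vanishing as $\alpha\to0$. The optimality gap is $\Delta(q)=J(q)-\inf_{\calG}J$. H\"older's inequality gives $Z\le1$. Together with Jensen's inequality under $q$ and under $p$, this yields
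\begin{equation}\label{eq:initial}
0\le J(q)\le\min\left\{\frac{\KL(q\|p)}{\alpha},\ \frac{\KL(p\|q)}{\lambda}\right\}.
\end{equation}

Let $\bfs(\bfx)$ list the monomials of degrees one and two, so that $q\propto\exp(\bfeta^\top\bfs)$ with natural parameter $\bfeta$. Since $p$ is bounded, the integral defining $Z$ converges uniformly on a complex neighborhood of each $(\alpha,\bfeta)$. Hence $J$ is real analytic in $(\alpha,\bfeta)$, and differentiation under the integral gives
\begin{equation}\label{eq:derivatives}
\lambda\nabla_{\bfeta}J=\bbE_q[\bfs]-\bbE_{\rho_q}[\bfs],\qquad
\lambda\nabla^2_{\bfeta}J=\Cov_q(\bfs)-\alpha\Cov_{\rho_q}(\bfs).
\end{equation}

\subsection{Moment Matching}

Let $\calT(q)$ be the Gaussian with the mean and covariance of $\rho_q$. The \emph{moment-matching iteration} is $q_{t+1}=\calT(q_t)$. By \eqref{eq:derivatives}, its fixed points are exactly the stationary points of $J$.

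For $q=\calN(\bfmu,LL^\top)$, we call $\bfz=L^{-1}(\bfx-\bfmu)$ the \emph{standardized coordinates} of $q$. We measure the displacement of $q'=\calN(\bfmu',\Sigma')$ from $q$ by
\begin{equation*}
d(q,q')=\|L^{-1}(\bfmu'-\bfmu)\|^2+\tfrac12\|L^{-1}\Sigma'L^{-\top}-I\|_F^2,
\end{equation*}
which does not depend on the choice of the square root $L$. The \emph{residual} of $q$ is $R(q)=d(q,\calT(q))$. Explicitly,
\begin{equation}\label{eq:residual}
R(q)=\|\bfc\|^2+\tfrac12\|E\|_F^2,\qquad \bfc=\bbE_{\rho_q}[\bfz],\quad S=\Cov_{\rho_q}(\bfz),\quad E=S-I.
\end{equation}
The residual plays the role of a squared gradient norm. Finally, the \emph{gain} of a step from $q$ to $q'$ is
\begin{equation}\label{eq:gain}
G(q,q')=\bbE_{\calT(q)}[\log(q'/q)]=\KL(\calT(q)\|q)-\KL(\calT(q)\|q').
\end{equation}
The first inequality below is the known monotonicity argument \citep{daudel2023mono,guilmeau2022}.

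\begin{lemma}[Descent]\label{lem:descent}
For all $q,q'\in\calG$,
\begin{equation*}
J(q')\le J(q)-\frac{G(q,q')}{\lambda},\qquad \KL(q'\|q)\ge\frac13\min\Big\{d(q,q'),\frac18\Big\}.
\end{equation*}
\end{lemma}
\begin{proof}
Jensen's inequality gives $Z(q')/Z(q)=\bbE_{\rho_q}[(q'/q)^\alpha]\ge\exp(\alpha\bbE_{\rho_q}[\log(q'/q)])$. The function $\log(q'/q)$ is quadratic, so its expectation under $\rho_q$ equals $G(q,q')$. This proves the first inequality.

For the second, let $\bfb$ be the mean of $q'$ in the standardized coordinates of $q$, and let $1+e_i$ be the eigenvalues of its covariance. Then $2\KL(q'\|q)=\|\bfb\|^2+\sum_i(e_i-\log(1+e_i))$. Each summand is at least $e_i^2/3$ if $|e_i|\le1/2$, and at least $1/12$ otherwise.
\end{proof}

\subsection{Strongly Log-Concave Densities}

A density $\rho$ is \emph{$\alpha$-strongly log-concave} if $\rho(\bfz)\exp(\alpha\|\bfz\|^2/2)$ is log-concave. In the standardized coordinates of $q$, the tempered density $\rho_q$ has this property. The inequality of \citet{brascamp1976} states that such a density satisfies
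\begin{equation}\label{eq:bl}
\alpha\Var_\rho(f)\le\bbE_\rho\|\nabla f\|^2
\end{equation}
for all smooth $f\in L^2(\rho)$. In particular, its covariance is at most $I/\alpha$. The constant improves when the covariance is smaller than this.

\begin{theorem}[Improved Lichnerowicz Inequality \citep{klartag2023}]\label{thm:klartag}
Let $\rho$ be an $\alpha$-strongly log-concave probability density with covariance $S$. Then, for all smooth $f\in L^2(\rho)$,
\begin{equation*}
\Var_\rho(f)\le\sqrt{\|S\|/\alpha}\;\bbE_\rho\|\nabla f\|^2 .
\end{equation*}
\end{theorem}

\section{Variance of Quadratic Functions under the Tempered Density}\label{sec:variance}

By \eqref{eq:derivatives}, the curvature of $J$ is governed by the ratio $\alpha\Var_{\rho_q}(f)/\Var_q(f)$ over quadratic functions $f$. We need this ratio to stay below one. At a stationary point, \eqref{eq:bl} bounds it by $2$ and Theorem~\ref{thm:klartag} bounds it by $2\sqrt\alpha$, which suffices only for $\alpha<1/4$. The factor of two comes from the purely quadratic part of $f$.

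The second inequality below removes this factor. Its proof is the duality argument of \citet{cfm2004}, with Theorem~\ref{thm:klartag} in place of \eqref{eq:bl}. See \citet{harge2008} for a related refinement of \eqref{eq:bl}.

\begin{lemma}[Two Variance Bounds]\label{lem:variance}
Let $\bfy$ be a centered random vector with an $\alpha$-strongly log-concave density and covariance $S$, and let $r\ge\sqrt{\alpha\|S\|}$. For $\bfa\in\bbR^n$ and a symmetric matrix $B$, set $f(\bfy)=\bfa^\top\bfy+\frac12\bfy^\top B\bfy$ and $Q=\frac12\tr(BSB)$. Then
\begin{align}
\alpha\Var(f)&\le r\|\bfa\|^2+2rQ,\label{eq:var1}\\
\alpha\Var(f)&\le\|\bfa\|^2+\frac{2r}{1+r}Q.\label{eq:var2}
\end{align}
\end{lemma}
\begin{proof}
Both right-hand sides increase with $r$, so we take $r=\sqrt{\alpha\|S\|}$. The constant in Theorem~\ref{thm:klartag} is then $r/\alpha$. Since $\bbE\|\nabla f\|^2=\|\bfa\|^2+2Q$, we obtain \eqref{eq:var1}.

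For \eqref{eq:var2}, suppose first that the density is $e^{-U}$ with $U$ smooth on $\bbR^n$, so that $\nabla^2U\succeq\alpha I$. Let $\calL\psi=\tr(\nabla^2\psi)-\nabla U^\top\nabla\psi$. The functions $\calL\psi$, with $\psi$ smooth and compactly supported, are dense in the mean-zero subspace of $L^2(e^{-U})$ \citep{cfm2004}. Therefore $\inf_\psi\bbE(f-\bbE f+\calL\psi)^2=0$. Expanding the square and integrating by parts gives
\begin{equation}\label{eq:dual}
\Var(f)=\sup_\psi\left\{2\,\bbE[\nabla f^\top\nabla\psi]-\bbE(\calL\psi)^2\right\}.
\end{equation}
Fix $\psi$ and write $\nabla\psi=\bfb+\bfw$, where $\bfb=\bbE[\nabla\psi]$. We use Bochner's identity and then apply Theorem~\ref{thm:klartag} to each coordinate of $\nabla\psi$:
\begin{equation*}
\bbE(\calL\psi)^2=\bbE\|\nabla^2\psi\|_F^2+\bbE[\nabla\psi^\top\nabla^2U\,\nabla\psi]
\ge\frac{\alpha}{r}\bbE\|\bfw\|^2+\alpha\|\bfb\|^2+\alpha\bbE\|\bfw\|^2 .
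\end{equation*}
Since $\bfy$ and $\bfw$ are centered, $\bbE[\nabla f^\top\nabla\psi]=\bfa^\top\bfb+\bbE[\bfw^\top B\bfy]$. The expression in \eqref{eq:dual} is thus at most
\begin{equation*}
\big(2\bfa^\top\bfb-\alpha\|\bfb\|^2\big)+\bbE\Big[2\bfw^\top B\bfy-\frac{\alpha(1+r)}{r}\|\bfw\|^2\Big]
\le\frac{\|\bfa\|^2}{\alpha}+\frac{r\,\bbE\|B\bfy\|^2}{\alpha(1+r)} .
\end{equation*}
As $\bbE\|B\bfy\|^2=2Q$, this proves \eqref{eq:var2}.

In the general case, add an independent $\calN(\mathbf0,\delta I)$ vector to $\bfy$. The sum has covariance $S+\delta I$ and a smooth positive density that is $\alpha/(1+\alpha\delta)$-strongly log-concave \citep{saumard2014}. Its moments converge to those of $\bfy$ as $\delta\to0$, so the inequality passes to the limit.
\end{proof}

For $r<1$, the first bound gains on the linear part and the second gains on the quadratic part. Averaging them with weights $\theta\in[0,1]$ and $1-\theta$ gives
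\begin{equation}\label{eq:mixed}
\alpha\Var(f)\le\big(1-\theta(1-r)\big)\|\bfa\|^2+\frac{2r(1+\theta r)}{1+r}\,Q .
\end{equation}
For small positive $\theta$, both coefficients are below one. The next two sections build on this fact.

\section{Uniqueness of the Stationary Point}\label{sec:unique}

At a stationary point $q$, the Jacobian of $\calT$ in natural parameters is $\alpha\Cov_q(\bfs)^{-1}\Cov_{\rho_q}(\bfs)$. It is self-adjoint and positive definite in the Fisher inner product given by $\Cov_q(\bfs)$. Its largest eigenvalue is the \emph{contraction factor}
\begin{equation}\label{eq:factor}
\chi(q)=\max_f\frac{\alpha\Var_{\rho_q}(f)}{\Var_q(f)},
\end{equation}
where $f$ ranges over nonconstant polynomials of degree at most two.

\begin{theorem}[Unique Stationary Point]\label{thm:unique}
The objective $J$ has exactly one stationary point $q^*\in\calG$. It is the global minimizer, the Hessian of $J$ at $q^*$ is positive definite, and
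\begin{equation}\label{eq:local}
\chi(q^*)\le\frac{2\sqrt\alpha}{1+\alpha}\le1-\frac{\lambda^2}{8}.
\end{equation}
\end{theorem}
\begin{proof}
Let $q$ be any stationary point. In its standardized coordinates, $\rho_q$ is centered and $S=I$. For $f$ as in Lemma~\ref{lem:variance}, we then have $\Var_q(f)=\|\bfa\|^2+Q$. Take $r=\sqrt\alpha$ and $\theta=(1-r)/(1+r^2)$ in \eqref{eq:mixed}. Both coefficients equal $2r/(1+r^2)$, and
\begin{equation*}
1-\frac{2r}{1+r^2}=\frac{(1-\sqrt\alpha)^2}{1+\alpha}\ge\frac{\lambda^2}{8}.
\end{equation*}
This proves \eqref{eq:local} at $q$. By \eqref{eq:derivatives}, every stationary point is a nondegenerate local minimizer.

Next, identify $\calG$ with a Euclidean space through the coordinates $(\bfmu,\log\Sigma)$. We claim that the sublevel sets of $J$ are compact. For every measurable set $A$, H\"older's inequality gives
\begin{equation*}
Z(q)\le\Big(\int_Aq\Big)^\alpha+\Big(\int_{A^c}p\Big)^\lambda .
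\end{equation*}
An unbounded sequence in $\calG$ has a subsequence of one of the following two kinds.
\begin{description}
\item[Escaping mass:] Either $\|\Sigma\|\to\infty$, or $\Sigma$ is bounded and $\|\bfmu\|\to\infty$. Then $\int_Aq\to0$ for every fixed ball $A$. Letting the ball grow shows that $Z\to0$.
\item[Collapsing variance:] The smallest eigenvalue $\delta$ of $\Sigma$ tends to zero. Let $\bfv$ be a corresponding unit eigenvector, and set $A=\{\bfx:|\bfv^\top(\bfx-\bfmu)|>\delta^{1/4}\}$. Then $\int_Aq\to0$. The part of the slab $A^c$ in any fixed ball has vanishing volume, so $\int_{A^c}p\to0$ as well. Again $Z\to0$.
\end{description}
In both cases $J\to\infty$. This proves the claim and shows that a global minimizer exists.

Finally, consider the Euclidean gradient flow of $J$. Every trajectory stays in a compact set and therefore has a stationary limit point. That point is a nondegenerate local minimizer and attracts a neighborhood of itself, so the trajectory converges to it. The basins of attraction of the stationary points are thus disjoint, nonempty open sets that cover a connected space. There can be only one.
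\end{proof}

Applying the analytic implicit function theorem to $\nabla_{\bfeta}J=0$ gives the following consequence, which contrasts with the multimodal example of \citet{jump2026}.

\begin{corollary}[No Jumps in the Order]
The mean and covariance of $q^*$ are real analytic functions of $\alpha\in(0,1)$.
\end{corollary}

Theorem~\ref{thm:unique} bounds the asymptotic rate. It does not say how long the iteration takes to come near $q^*$, or how small the relevant neighborhood is. We address both questions next.

\section{Global Convergence of Moment Matching}\label{sec:global}

Extending a Hessian bound to a neighborhood usually requires control of third derivatives. We avoid this because \eqref{eq:mixed} is useful at every Gaussian with a small residual, however far it lies from $q^*$. We construct a curve along which the residual decreases, so that the inequality remains useful along the whole curve.

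The curve is an affine particle flow. As in \citet[Section~6]{yi2025}, we propagate a square root of the covariance, so that each particle keeps its standardized coordinates. We then track the tempered density in these coordinates.

\begin{lemma}[Residual along an Affine Flow]\label{lem:flow}
Let $q=\calN(\bfmu,LL^\top)$ evolve according to
\begin{equation}\label{eq:flow}
\dot\bfmu=L(I-E)\bfc,\qquad\dot L=\tfrac12LE,
\end{equation}
with $\bfc$, $S$ and $E$ as in \eqref{eq:residual}. Set $\bfy=\bfz-\bfc$ and $f=\bfc^\top\bfy+\frac12\bfy^\top E\bfy$. Then
\begin{align}
\lambda\dot J&=-R+\tfrac12\bfc^\top E\bfc,\label{eq:Jdot}\\
\tfrac12\dot R&=\alpha\Var_{\rho_q}(f)-\|\bfc\|^2-\tfrac12\tr(ESE)+\tfrac12\bfc^\top E\bfc.\label{eq:Rdot}
\end{align}
\end{lemma}
\begin{proof}
At a fixed point $\bfx$, the standardized coordinates satisfy $\dot\bfz=-\frac12E\bfz-(I-E)\bfc$. Since $\log q(\bfx)$ equals $-\frac12\|\bfz\|^2-\log|\det L|$ up to a constant,
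\begin{equation}\label{eq:score}
\partial_t\log q=\bfz^\top(I-E)\bfc+\tfrac12\bfz^\top E\bfz-\tfrac12\tr(E).
\end{equation}
The expectation of \eqref{eq:score} under $\rho_q$ is $\|\bfc\|^2-\frac12\bfc^\top E\bfc+\frac12\|E\|_F^2$. This expectation equals $-\lambda\dot J$, which proves \eqref{eq:Jdot}.

Substituting $\bfz=\bfc+\bfy$ shows that \eqref{eq:score} differs from $f$ by a constant. Hence $\partial_t\log\rho_q=\alpha(f-\bbE_{\rho_q}f)$. The moments of $\bfz$ change through this reweighting and through the motion of the coordinates:
\begin{equation*}
\dot\bfc=\alpha\Cov_{\rho_q}(\bfy,f)-\bfc+\tfrac12E\bfc,\qquad
\dot S=\alpha\Cov_{\rho_q}(\bfy\bfy^\top,f)-\tfrac12(ES+SE).
\end{equation*}
Inserting these expressions in $\frac12\dot R=\bfc^\top\dot\bfc+\frac12\tr(E\dot S)$ gives \eqref{eq:Rdot}.
\end{proof}

\begin{theorem}[Dimension-Free Gradient Domination]\label{thm:pl}
For every $q\in\calG$,
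\begin{equation}\label{eq:pl}
R(q)\ge\frac{\lambda^3}{1024}\min\{1,\Delta(q)\}.
\end{equation}
Moreover, if $\Delta(q)\le\lambda^3/K$, then $\KL(q^*\|q)\le K\Delta(q)/\lambda^3$.
\end{theorem}
\begin{proof}
For \eqref{eq:pl}, we may assume that $R_0=R(q)\le\lambda^3/1024$. The vector field in \eqref{eq:flow} is smooth wherever $L$ is invertible, and we start the flow at $q=\calN(\bfmu_0,L_0L_0^\top)$.

At any point with $R\le\lambda^3/1024$, we have
\begin{equation}\label{eq:small}
\|\bfc\|\le\frac{\lambda^{3/2}}{32},\qquad\|E\|_F\le\frac{\lambda}{22}.
\end{equation}
Then $\alpha\|S\|\le(1-\lambda)(1+\lambda/2)\le(1-\lambda/4)^2$, so \eqref{eq:mixed} applies with $r=1-\lambda/4$. We choose $\theta=\lambda/16$. Since $2r/(1+r)\le1-\lambda/8$ and $2r^2/(1+r)\le1$, we obtain
\begin{equation*}
\alpha\Var_{\rho_q}(f)\le\Big(1-\frac{\lambda^2}{64}\Big)\|\bfc\|^2+\Big(1-\frac{\lambda}{16}\Big)\frac{\tr(ESE)}{2}.
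\end{equation*}
We substitute this bound in \eqref{eq:Rdot} and use $S\succeq I/2$:
\begin{equation*}
\tfrac12\dot R\le-\frac{\lambda^2\|\bfc\|^2+\lambda\|E\|_F^2}{64}+\tfrac12\|E\|_F\|\bfc\|^2 .
\end{equation*}
By \eqref{eq:small}, the last term satisfies
\begin{equation*}
\tfrac12\|E\|_F\|\bfc\|^2\le\frac{(\lambda\|\bfc\|)(\lambda^{1/2}\|E\|_F)}{64}\le\frac{\lambda^2\|\bfc\|^2+\lambda\|E\|_F^2}{128}.
\end{equation*}
Therefore $\dot R\le-\lambda^2R/64$. The flow stays in the region where this estimate holds, and $R_t\le R_0\exp(-\lambda^2t/64)$ for as long as it exists.

Let $\ell=128\sqrt{R_0}/\lambda^2$, which bounds $\int\sqrt{R_t}\dd t$. Since $\frac12\|E\|_F\le\sqrt R$ and $\|(I-E)\bfc\|\le2\sqrt R$, Gr\"onwall's inequality bounds the norms of $L_0^{-1}L_t$ and of its inverse by $e^\ell$, and
\begin{equation}\label{eq:length}
\int\|L_0^{-1}\dot L_t\|_F\dd t\le\ell e^\ell,\qquad\int\|L_0^{-1}\dot\bfmu_t\|\dd t\le2\ell e^\ell .
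\end{equation}
The flow thus exists for all time and converges to an element of $\calG$ with zero residual. By Theorem~\ref{thm:unique}, the limit is $q^*$. Integrating \eqref{eq:Jdot} and using \eqref{eq:small} gives
\begin{equation*}
\Delta(q)\le\frac{1}{\lambda}\Big(1+\frac1{44}\Big)\int_0^\infty R_t\dd t\le\frac{66R_0}{\lambda^3},
\end{equation*}
which proves \eqref{eq:pl}.

For the last statement, Lemma~\ref{lem:descent} with $q'=\calT(q)$ gives $\min\{R_0,1/8\}\le3\lambda\Delta(q)$. If $\Delta(q)\le\lambda^3/K$ with $K$ large, then $R_0\le3\lambda\Delta(q)$, the preceding argument applies, and $\ell\le1/10$. By \eqref{eq:length} and the formula for the KL divergence between Gaussians, $\KL(q^*\|q)\le K\ell^2\le K\Delta(q)/\lambda^3$.
\end{proof}

We state the convergence rate for any sequence of steps with sufficient gain, so that it also covers the algorithms of Section~\ref{sec:extension}.

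\begin{theorem}[Global Convergence Rate]\label{thm:rate}
Let $\epsilon,\tau\in(0,1]$, and let $q_0,q_1,\ldots\in\calG$ satisfy
\begin{equation}\label{eq:sufficient}
G(q_t,q_{t+1})\ge\tau\min\Big\{R(q_t),\frac18\Big\}-\frac{\tau\lambda^3\epsilon}{2048}.
\end{equation}
Write $\Delta_t=\Delta(q_t)$. Then $\Delta_t\le\max\{\Delta_0,\epsilon\}$ for all $t$, and
\begin{equation*}
\Delta_t\le\epsilon\quad\text{for all}\quad t\ge\frac{2048}{\tau\lambda^2}\Big(\Delta_0+\log\frac1\epsilon\Big).
\end{equation*}
The moment-matching iteration satisfies \eqref{eq:sufficient} with $\tau=1/3$, for every $\epsilon$ and every $q_0$.
\end{theorem}
\begin{proof}
Let $h=\tau\lambda^2/2048$. Lemma~\ref{lem:descent} and Theorem~\ref{thm:pl} give
\begin{equation*}
\Delta_{t+1}\le\Delta_t-2h\min\{1,\Delta_t\}+h\epsilon .
\end{equation*}
If $\Delta_t\le\epsilon$, then $\Delta_{t+1}\le\epsilon$. Otherwise $\Delta_{t+1}\le\Delta_t-h\min\{1,\Delta_t\}$.

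Define $\varphi(x)=1+\log x$ for $x\le1$ and $\varphi(x)=x$ for $x\ge1$. This function is increasing and concave, with derivative $1/\min\{1,x\}$. Hence $\varphi(\Delta_{t+1})\le\varphi(\Delta_t)-h$ as long as $\Delta_t>\epsilon$. Since $\varphi(\Delta_0)\le\Delta_0$ and $\varphi(\epsilon)=1-\log(1/\epsilon)$, the iteration bound follows.

For moment matching, $G(q_t,q_{t+1})=\KL(\calT(q_t)\|q_t)$, and Lemma~\ref{lem:descent} gives \eqref{eq:sufficient} with $\tau=1/3$.
\end{proof}

The second part of Theorem~\ref{thm:pl} turns this bound into geometric convergence of $q_t$ to $q^*$ in KL divergence.

\begin{remark}[Size of the Initial Gap]
The target enters Theorem~\ref{thm:rate} only through $\Delta_0$, and \eqref{eq:initial} gives $\Delta_0\le\KL(p\|q_0)/\lambda$. If $p$ is a posterior and $q_0$ is its Gaussian prior, the numerator is the information gain. More generally, let $q_0=\calN(\bfmu_0,\sigma_0^2I)$, where $\bbE_p\|\bfx-\bfmu_0\|^2\le n\sigma_0^2$, and suppose that $p\le\delta^{-n}$. Then $\KL(p\|q_0)\le n\log(5\sigma_0/\delta)$. From an overdispersed start, the number of iterations is therefore logarithmic in the ratio of the largest and smallest scales of the problem.
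\end{remark}

\section{Sharpness of the Rate}\label{sec:sharp}

For a Gaussian target, \eqref{eq:factor} gives $\chi(q^*)=1-\lambda$. One might therefore suspect that the exponent two in \eqref{eq:local} is an artifact of the proof. We show that it is attained in high dimension, by a target that ties the mean of one coordinate to the common variance of the others.

\begin{theorem}[Worst-Case Contraction Factor]\label{thm:lower}
Fix $\alpha\in(0,1)$. For $(y,\bfw)\in\bbR\times\bbR^k$, let $p_k(y,\bfw)$ be proportional to $e^{-y}$ on the set $\{y\ge\|\bfw\|^2/2\}$ and zero elsewhere. Its optimal Gaussian $q_k^*$ satisfies $\liminf_{k\to\infty}\chi(q_k^*)\ge1-\lambda^2$. Consequently,
\begin{equation*}
1-\lambda^2\le\sup_{n,\,p}\chi(q^*)\le1-\frac{\lambda^2}{8},
\end{equation*}
where the supremum is over all dimensions and all log-concave targets.
\end{theorem}
\begin{proof}
The density $p_k$ is log-concave and invariant under orthogonal maps of $\bfw$. By uniqueness, $q_k^*=\calN(m,\sigma^2)\otimes\calN(\mathbf0,vI)$ for some $m$, $\sigma$ and $v$. Let $\kappa=k/2\ge1$, $u=\|\bfw\|^2/2$ and $b=y-u$. Moments without a subscript are taken under the tempered density of $q_k^*$. Stationarity means that
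\begin{equation*}
\bbE y=m,\qquad\Var(y)=\sigma^2,\qquad\bbE u=\kappa v .
\end{equation*}
The pair $(u,b)$ has a log-concave density on the positive quadrant, proportional to $u^{\kappa-1}e^{-\Phi}$, where
\begin{equation*}
\Phi=\frac{\alpha(y-m)^2}{2\sigma^2}+\lambda y+\frac{\alpha u}{v},\qquad y=u+b .
\end{equation*}

We first show that $\sigma\to\infty$. For a polynomial $g$, the vector field $g(y)(u,b)$ is tangent to the boundary of the quadrant. Integration by parts along it gives
\begin{equation*}
\bbE\Big[g(y)\Big(\frac{\alpha y(y-m)}{\sigma^2}+\lambda y+\frac{\alpha u}{v}-\kappa-1\Big)\Big]=\bbE[y\,g'(y)].
\end{equation*}
The choice $g=1$ gives $m=\kappa+1$. The choice $g=y-m$ then gives
\begin{equation}\label{eq:virial}
\lambda(\kappa+1)=\frac{\alpha\,\bbE(y-m)^3}{\sigma^2}+\lambda\sigma^2+\frac{\alpha\Cov(y,u)}{v}.
\end{equation}
By \eqref{eq:bl} in standardized coordinates, $\alpha\Var((y-m)^2)\le4\sigma^4$ and $\alpha\Var(u)\le2\kappa v^2$. The Cauchy--Schwarz inequality then bounds the absolute values of the first and last terms on the right of \eqref{eq:virial} by $2\sigma$ and $\sigma\sqrt{2\kappa}$. Hence $\lambda\kappa\le2\sigma+\sigma^2+\sigma\sqrt{2\kappa}$, and $\sigma\to\infty$.

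Next, we show that $b$ stays bounded in mean square. A nonnegative random variable with a log-concave density has an increasing hazard rate, so its standard deviation is at most its mean \citep{barlow1965}. Integration by parts along the vector field $(0,b)$ therefore gives
\begin{equation*}
1=\lambda\bbE b+\frac{\alpha\Cov(b,y)}{\sigma^2}\ge\Big(\lambda-\frac1\sigma\Big)\bbE b .
\end{equation*}
Thus $\bbE b$ and $\Var(b)$ are bounded as $k\to\infty$. It follows that $v=(m-\bbE b)/\kappa\to1$ and $\Cov(y,u)=\sigma^2+O(\sigma)$. Equation \eqref{eq:virial} now yields $\sigma^2/\kappa\to\lambda$.

Finally, we test \eqref{eq:factor} with the quadratic function
\begin{equation*}
f=\frac{y}{\sigma^2}+\frac{u}{\kappa v^2}=\omega y-\frac{b}{\kappa v^2},\qquad\omega=\frac1{\sigma^2}+\frac1{\kappa v^2}.
\end{equation*}
Under $q_k^*$, the variables $y$ and $u$ are independent with variances $\sigma^2$ and $\kappa v^2$, so $f$ has variance $\omega$. Under the tempered density, $f$ has standard deviation $\omega(\sigma+O(1))$. Therefore
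\begin{equation*}
\chi(q_k^*)\ge\alpha\omega\sigma^2(1+o(1))\longrightarrow\alpha(1+\lambda)=1-\lambda^2 .
\end{equation*}
The upper bound on the supremum is \eqref{eq:local}.
\end{proof}

\begin{corollary}[Iteration Lower Bounds]\label{cor:lower}
Let $\alpha\ge1/2$ and consider the moment-matching iteration.
\begin{enumerate}
\item There are a log-concave target and an initialization with $\Delta_0\le1$ for which reaching $\Delta_t\le\epsilon$ takes at least $\log(1/\epsilon)/(5\lambda^2)$ iterations, for all sufficiently small $\epsilon$.
\item There are one-dimensional instances with arbitrarily large $\Delta_0$ for which reaching $\Delta_t\le1$ takes at least $(\Delta_0-4)/(2\lambda)$ iterations.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, note that $1-\lambda^2>e^{-2\lambda^2}$, and choose $k$ with $\chi(q_k^*)>e^{-2\lambda^2}$. Let $\bfh$ be the deviation of the natural parameter from its optimal value, measured in the Fisher norm at $q_k^*$. Decompose $\bfh=\bfh_1+\bfh_2$, where $\bfh_1$ lies in the top eigenspace of the Jacobian of $\calT$ and $\bfh_2$ is orthogonal to that space. The map $\calT$ differs from its linearization by $O(\|\bfh\|^2)$. For small $\delta$, it therefore maps the set $\{\|\bfh_2\|\le\|\bfh_1\|\le\delta\}$ into itself, and it multiplies $\|\bfh_1\|$ by at least $e^{-2\lambda^2}$ there. Start at a nonzero point of this set. Since the Hessian at $q_k^*$ is positive definite, $\Delta_t$ is at least a positive constant times $e^{-4\lambda^2t}$. The claim follows.

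For the second claim, take $p=\calN(0,\sigma^2)$ with $\sigma\ge1$ and $q_0=\calN(0,1)$. The minimum of $J$ is zero, and
\begin{equation*}
\alpha J(\calN(0,v))=\log\frac{\sigma}{\sqrt v}+\frac1{2\lambda}\log\Big(\alpha+\frac{\lambda v}{\sigma^2}\Big).
\end{equation*}
Hence $\Delta_0\le2\log\sigma$, and $\Delta_0\to\infty$ as $\sigma\to\infty$. By \eqref{eq:bl}, the variance of $q_t$ is at most $\alpha^{-t}$. Using $\log(1/\alpha)\le2\lambda$, we get $\Delta_t\ge\alpha J(q_t)\ge\Delta_0/2-\lambda t-1$.
\end{proof}

The accuracy term in \eqref{eq:headline} is thus optimal up to an absolute constant, and the dependence on $\Delta_0$ is optimal for each fixed $\alpha\ge1/2$. We have not determined the exact coefficient of $\Delta_0$ as $\alpha\to1$. Its order lies between $\lambda^{-1}$ and $\lambda^{-2}$.

\section{Extension to Damped and Monte Carlo Updates}\label{sec:extension}

In practice the update is often damped, and the moments of $\rho_q$ are estimated from samples. We verify \eqref{eq:sufficient} for three such algorithms.

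\subsection{Natural Gradient Steps}

For $\gamma\in(0,1]$, let $q_{t+1}$ be the Gaussian with the first two moments of the mixture $(1-\gamma)q_t+\gamma\calT(q_t)$. This is the relaxed update of \citet{daudel2023mono} and \citet{guilmeau2022}. By \eqref{eq:derivatives}, it is natural gradient descent on $J$ in the expectation parameters, with step size $\gamma\lambda$.

\begin{proposition}[Damped Moment Matching]\label{prop:damped}
The relaxed update satisfies \eqref{eq:sufficient} with $\tau=\gamma/6$, for every $\epsilon$.
\end{proposition}
\begin{proof}
Write $q=q_t$ and $q'=q_{t+1}$. Since $\log(q'/q)$ is quadratic,
\begin{equation}\label{eq:threepoint}
\KL(q'\|q)=\gamma G(q,q')-(1-\gamma)\KL(q\|q')\le\gamma G(q,q').
\end{equation}
In standardized coordinates, $q'$ has mean $\gamma\bfc$ and covariance $I+\gamma E'$, where $E'=E+(1-\gamma)\bfc\bfc^\top$. Thus $d(q,q')=\gamma^2(\|\bfc\|^2+\frac12\|E'\|_F^2)$. If $\|\bfc\|>1$, this exceeds $\gamma^2$. Otherwise $\frac12\|E\|_F^2\le\|E'\|_F^2+\|\bfc\|^2$, so $d(q,q')\ge\gamma^2R(q)/2$. In both cases $d(q,q')\ge\frac12\gamma^2\min\{R(q),1/8\}$. Lemma~\ref{lem:descent} and \eqref{eq:threepoint} complete the proof.
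\end{proof}

\subsection{Consensus-Based Sampling}

Let $U$ be a convex function with $0<\int e^{-U}<\infty$. Fix an inverse temperature $\beta>0$ and a memory parameter $a\in[0,1)$. The mean-field sampler of \citet{carrillo2022} is
\begin{equation}\label{eq:cbs}
\bfx_{t+1}=a\bfx_t+(1-a)\hat\bfmu_t+\sqrt{(1-a^2)(1+\beta)}\;\hat\Sigma_t^{1/2}\bfxi_t .
\end{equation}
Here the $\bfxi_t$ are independent standard Gaussian vectors, and $\hat\bfmu_t$ and $\hat\Sigma_t$ are the mean and covariance of the law of $\bfx_t$ after reweighting by $e^{-\beta U}$. If $\bfx_0$ is Gaussian, then every $\bfx_t$ has a Gaussian law $\calN(\bfmu_t,\Gamma_t)$.

\begin{proposition}[Convergence of Consensus-Based Sampling]
For every $n$, $\beta$ and $a$, the recursion \eqref{eq:cbs} has exactly one steady state in $\calG$, and it converges to this state geometrically from every initial law in $\calG$. More precisely, let $\alpha=1/(1+\beta)$ and $p\propto e^{-(1+\beta)U}$. Then $q_t=\calN(\bfmu_t,\alpha\Gamma_t)$ satisfies \eqref{eq:sufficient} with $\tau=(1-a^2)/4$, for every $\epsilon$.
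\end{proposition}
\begin{proof}
With these definitions, the reweighted law of $\bfx_t$ is $\rho_{q_t}$. Let $\gamma=1-a^2$. In the standardized coordinates of $q_t$, the density $q_{t+1}$ has mean $(1-a)\bfc$ and covariance $C=a^2I+\gamma S=I+\gamma E$. The steady states in $\calG$ therefore correspond to the zeros of $R$, and Theorem~\ref{thm:unique} gives existence and uniqueness.

The gain splits as
\begin{equation*}
G(q_t,q_{t+1})=\tfrac12\bfc^\top(I-a^2C^{-1})\bfc+G_0,\qquad G_0=\bbE_{\calN(\mathbf0,S)}\Big[\log\frac{\calN(\mathbf0,C)}{\calN(\mathbf0,I)}\Big].
\end{equation*}
The argument for \eqref{eq:threepoint} and Lemma~\ref{lem:descent} give $G_0\ge\frac\gamma3\min\{\frac12\|E\|_F^2,\frac18\}$. The first term is nonnegative because $C\succeq a^2I$. If $\|E\|_F\ge1/2$, the gain is at least $\gamma/24$. Otherwise $S\succeq I/2$, so the first term is at least $\gamma\|\bfc\|^2/4$ and the gain is at least $\gamma R(q_t)/4$. This proves \eqref{eq:sufficient}, and convergence follows from Theorems~\ref{thm:pl} and~\ref{thm:rate}.
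\end{proof}

\subsection{Monte Carlo Estimates}

We consider two ways to estimate the mean and covariance of $\rho_{q_t}$ from $M$ independent samples. \emph{Direct sampling} draws from the strongly log-concave density $\rho_{q_t}$ and uses the empirical moments. \emph{Importance sampling} draws from $q_t$ and uses self-normalized weights proportional to $(p/q_t)^\lambda$. The latter needs only evaluations of the unnormalized target.

\begin{proposition}[Sample Complexity]\label{prop:mc}
Let $\epsilon,\zeta\in(0,1)$ and $T=\lceil6144\lambda^{-2}(\Delta_0+\log(1/\epsilon))\rceil$. Set $W=1$ for direct sampling. For importance sampling, assume $\alpha\ge2/3$ and set $W=Z(q_0)^{-3/2}$. If
\begin{equation*}
M\ge\frac{Kn^2WT}{\zeta\lambda^3\epsilon},
\end{equation*}
then moment matching with estimated moments satisfies $\Delta_T\le\epsilon$ with probability at least $1-\zeta$.
\end{proposition}
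\begin{proof}
By \eqref{eq:gain} and Lemma~\ref{lem:descent}, condition \eqref{eq:sufficient} holds with $\tau=1/3$ whenever
\begin{equation}\label{eq:accurate}
\KL(\calT(q_t)\|q_{t+1})\le\frac{\lambda^3\epsilon}{6144}.
\end{equation}
Condition on the past and suppose that \eqref{eq:accurate} held at all earlier steps. Then $\Delta_t\le\max\{\Delta_0,\epsilon\}$, so $Z(q_t)\ge Z(q_0)/e$.

Write $\rho=\rho_{q_t}$, and let $w$ be the ratio of $\rho$ to the sampling density. For direct sampling, $w=1$. For importance sampling, $3\lambda\le1$ and Jensen's inequality give
\begin{equation*}
\bbE_\rho[w^2]=Z(q_t)^{-3}\,\bbE_{q_t}[(p/q_t)^{3\lambda}]\le Z(q_t)^{-3}.
\end{equation*}
In both cases $(\bbE_\rho[w^2])^{1/2}\le KW$.

Let $\bfy$ be the standardized coordinates of $\calT(q_t)$, in which $\rho$ is centered with identity covariance. Set $F(\bfy)=(1,\bfy,\bfy\bfy^\top-I)$, viewed as a Euclidean vector. The moment comparison for log-concave densities \citep{borell1974} gives $\bbE_\rho\|\bfy\|^8\le Kn^4$. The sample average $\hat F$ of $wF$ is unbiased for $(1,\mathbf0,0)$, and
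\begin{equation*}
\bbE\|\hat F-(1,\mathbf0,0)\|^2\le\frac{\bbE_\rho[w\|F\|^2]}{M}\le\frac{Kn^2W}{M}.
\end{equation*}
By Markov's inequality, the squared error is at most $\delta^2=Kn^2WT/(\zeta M)$ with probability at least $1-\zeta/T$. For $\delta\le1/10$, the self-normalized mean and covariance are then within $K\delta$ of $\mathbf0$ and $I$ in Euclidean and Frobenius norm, and the left side of \eqref{eq:accurate} is at most $K\delta^2$. The assumed sample size therefore ensures \eqref{eq:accurate}. A union bound over the $T$ steps and Theorem~\ref{thm:rate} complete the proof.
\end{proof}

For importance sampling, $W=\exp(\frac32\lambda D_\alpha(q_0\|p))$. This factor is bounded when $\lambda\le1/\KL(q_0\|p)$. At a fixed order it can be exponential in the dimension, in line with \citet{geffner2021} and \citet{daudel2023iwae}. Direct sampling needs only polynomially many samples, so for log-concave targets the exponential cost comes from the estimator and not from the optimization problem.

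\section{Conclusions}

We proved that Gaussian R\'enyi variational inference has a unique stationary point for every log-concave target and every order in $(0,1)$. Theorem~\ref{thm:pl} gives a gradient domination inequality that depends only on the order. It yields global rates for moment matching, natural gradient descent and Gaussian consensus-based sampling. Theorem~\ref{thm:lower} identifies the worst-case asymptotic contraction factor as $1-\Theta((1-\alpha)^2)$. Two questions remain open: the exact coefficient of the initial gap as $\alpha\to1$, and whether an overdispersed start allows a number of iterations that is sublinear in the dimension.

\end{document}
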